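# Representational Markov Equivalence for Several Graphs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Representational Markov equivalence asks whether the model of a given graph is also the model of some graph in a prescribed class. We show that this question has no algorithmic answer when the given model is specified by several graphs at once. Our variables take finitely many values, with no bound on the number of levels. If zero probabilities are allowed, it is undecidable whether two directed acyclic graphs together define the model of a single graph, and even whether they force all variables to be independent. For strictly positive distributions, equivalence to a single graph is undecidable for lists consisting of one undirected graph, one bidirected graph and a fixed number of directed acyclic graphs. In both results the single graph may be sought among loopless mixed, maximal ancestral, regression chain, undirected, bidirected or directed acyclic graphs.

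## 1 Introduction

**Background and motivation.** Sadeghi (2011) asks when a graph from one subclass of loopless mixed graphs (LMGs) is Markov equivalent to some graph from another, and calls this *representational Markov equivalence*. He considers maximal ancestral graphs (MAGs), regression chain graphs (RCGs), undirected graphs (UGs), bidirected graphs (BGs) and directed acyclic graphs (DAGs), and gives conditions in terms of colliders, paths and cycles.

A model is often specified by more than one graph. One may have both a concentration graph and a covariance graph, or DAGs obtained under different orderings of the variables. Such a list can amount to a single graph. For example, if one graph states $i\perp j$ and another states $i\perp l\mid j$, then together they state $i\perp\{j,l\}$. It is natural to look for an extension of Sadeghi's conditions that recognises these lists. We prove that no effective extension exists.

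**Questions for several graphs.** Sadeghi's three decision questions have the following counterparts.

1. **Internal equivalence:** do two lists of graphs of the same types define the same model?
2. **External equivalence:** does a list define the model of a given graph?
3. **Representational equivalence:** does a list define the model of some graph in a given class?

For finitely valued variables with unrestricted numbers of levels, all three are undecidable for pairs of DAGs (Theorem 1 and Corollary 1). The pairs used there depend on zero probabilities (Proposition 1). A different construction shows that the questions remain undecidable for strictly positive distributions, for lists of UGs, BGs and DAGs of bounded length (Theorem 2 and Corollary 1).

**Related results on equivalence and undecidability.** Equivalence of two MAGs is decidable in polynomial time (Ali et al., 2009; Hu and Evans, 2020). Combinations of DAGs were studied by del Sagrado and Moral (2003), and Gaussian models given by a UG together with a BG by Boege et al. (2023).

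Conditional independence implication is undecidable (Kühne and Yashfe, 2022; Li, 2023). The closest result to ours is that of Li (2024), who proved that it is undecidable whether two DAGs imply a given independence statement, or the Markov property of a third DAG. These proofs use functional dependences, and hence zero probabilities.

Li's theorem concerns inclusion of models. Equality is more demanding, because the conclusion must imply every premise, and every auxiliary variable of the construction must fit into the final graph. Theorem 1 implies Li's theorem, since mutual independence is a finite conjunction of independence statements. Its proof uses two of his ideas: reducing to functional dependences together with two independence conditions, and imposing these on sufficient statistics. The main device for Theorem 2 is Lemma 8, which turns an arbitrarily weak dependence into an almost noiseless channel while keeping all probabilities positive.

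**Outline of the paper.** Section 2 gives the definitions and a lemma that treats all target classes at once. Section 3 deals with two DAGs and Section 4 with positive distributions. In each case we give an algorithm that generates the graphs, analyse its output, and deduce the theorem. Section 5 is a summary.

## 2 Basic concepts for Markov equivalence of several graphs

**Graphs and distributions.** Graphs are interpreted by $m$-separation; see Sadeghi and Lauritzen (2014). For a general LMG we only need that adjacent nodes are never separated, and that sets with no path between them are separated by the empty set. In a UG, BG or DAG, any two non-adjacent nodes are separated by some set.

We identify nodes with random variables and write $\perp$ for independence. A *distribution* is a joint law of finitely valued variables, with any numbers of levels. It is *positive* if every cell has positive probability. It is *Markov* to a graph if every separation is a conditional independence, and Markov to a list of graphs on the same nodes if it is Markov to each of them.

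A list is *Markov equivalent* to a graph, or to another list, if the same distributions are Markov to both. It is *positively Markov equivalent* if the same positive distributions are Markov to both.

**Standard facts.** We use the following; see Lauritzen (1996) for the first two. Functional dependence is meant almost surely.

- **(F1)** A distribution is Markov to a DAG if and only if it is the product of the conditional laws of the nodes given their parents. In particular, a single statement $A\perp B\mid C$ is the Markov property of a DAG: order the nodes as $C$, $A$, $B$, the rest, and include all forward arrows except those from $A$ to $B$.
- **(F2)** A positive distribution is Markov to a UG if and only if it factorises over the cliques. For every positive $R$, exactly one positive distribution is Markov to the UG and has the same clique marginals as $R$.
- **(F3)** If $Q$ is a function of $X$ and also a function of $Y$, and $X\perp Y\mid Z$, then $Q$ is a function of $Z$. Indeed, given $Z$, the variable $Q$ is independent of itself.

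**Lists adapted to a partition.** Fix a partition of the nodes into *blocks*. A distribution *splits* if the blocks are mutually independent. This is the Markov property of a graph $K$ that is complete on each block and has no other edges, and $K$ may be taken to be a UG, a BG or a DAG.

A list of UGs, BGs and DAGs is *adapted* to the partition if

- every distribution that splits is Markov to the list, and
- any two nodes in different blocks are non-adjacent in some graph of the list.

**Lemma 1.** *For an adapted list the following are equivalent:*

*(a) it is Markov equivalent to some LMG;*

*(b) it is Markov equivalent to $K$;*

*(c) every distribution that is Markov to it splits.*

*The same holds for positive equivalence and positive distributions.*

*Proof.* Clearly (c) implies (b) and (b) implies (a). Suppose the list is equivalent to an LMG $L$, and let $i,j$ be adjacent in $L$. Take a positive binary distribution in which $i$ and $j$ are dependent and every other node is independent of the rest. It violates $A\perp B\mid C$ exactly when one of $i,j$ lies in $A$ and the other in $B$. Hence it is Markov to $L$, and so to the list.

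Therefore $i,j$ are adjacent in every graph of the list, and they lie in one block. Thus $L$ has no edge between blocks, which gives (c). ∎

## 3 Representational Markov equivalence for two directed acyclic graphs

**Entropic matroids.** Write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. A matroid $M$ on a finite set $E$, with rank function $r$, is *entropic* if there are discrete variables $(Q_e)_{e\in E}$ and $\lambda>0$ such that $\mathrm H(Q_A)=\lambda r(A)$ for all $A\subseteq E$. One may then take all variables in $\mathbb Z_q$ and $\lambda=\log q$, for some $q\ge2$ (Matúš, 1999). It is undecidable whether a given matroid is entropic (Kühne and Yashfe, 2022, Theorem 1.2).

We may assume that $M$ has positive rank. Fix a basis $B$, introduce new symbols $p_e,s_e$ for $e\in E$ and $d_b$ for $b\in B$, and let $T$ consist of these symbols and $E$. Put
$$J_1=B\cup\{p_e:e\in E\},\qquad J_2=\{d_b:b\in B\}\cup\{s_e:e\in E\}.$$
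Let $\mathcal C$ consist of the circuits of $M$, the sets $\{e,p_e,s_e\}$ for $e\in E$, and the sets $\{b,d_b\}\cup\{s_e:e\in E\}$ for $b\in B$.

A *solution* is a family $(Q_t)_{t\in T}$ of finitely valued variables such that

- the variables indexed by $J_1$ are mutually independent, and so are those indexed by $J_2$;
- $Q_t$ is a function of $Q_{C\setminus\{t\}}$ whenever $t\in C\in\mathcal C$.

**Lemma 2.** *If $M$ is entropic, there is a non-constant solution in which every variable is a function of $Q_{J_1}$ and also a function of $Q_{J_2}$. Otherwise every solution is constant.*

*Proof.* Given a representation in $\mathbb Z_q$, take new independent uniform variables $Q_{p_e}$ and put
$$Q_{s_e}=Q_{p_e}+Q_e,\qquad Q_{d_b}=Q_b+\sum_{e\in E}Q_{s_e}.$$
The vector $Q_{J_1}$ is uniform and determines all variables. It can be recovered from $Q_{J_2}$, which has the same length, so $Q_{J_2}$ is uniform too. This is the required solution.

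Now take any solution, and let $e\in E$, $b\in B$ and $J=J_2\setminus\{s_e\}$. The variable $Q_e$ is a function of $Q_B$, and so is independent of $Q_{p_e}$. Hence
$$\mathrm H(Q_b)\ge \mathrm H(Q_b\mid Q_J)\ge\mathrm H(Q_{s_e}\mid Q_J)=\mathrm H(Q_{s_e})\ge\mathrm H(Q_e\mid Q_{p_e})=\mathrm H(Q_e).$$
Thus the $Q_b$ have a common entropy $\lambda$, and every $Q_e$ and $Q_{s_e}$ has entropy at most $\lambda$.

The variables of any basis determine $Q_B$, whose entropy is $\lambda|B|$. They are therefore independent, each with entropy $\lambda$. A maximal independent subset of $A\subseteq E$ determines $Q_A$ and extends to a basis, so $\mathrm H(Q_A)=\lambda r(A)$.

If $M$ is not entropic, then $\lambda=0$. All $Q_e$ and $Q_{s_e}$ are then constant, and they determine the other variables. ∎

**Generating two DAGs from a matroid.** The next algorithm represents each $Q_t$ by several nodes.

**Algorithm 1.** *(Generating DAGs $G_1,G_2$ from $M$)*

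1. For each $t\in T$, create nodes $t_1,t_2,t_3,t_4$, and a node $t_C$ for each $C\in\mathcal C$ containing $t$.
2. In $G_1$, for each $t$, draw a directed path through $t_1$, $t_2$, all the $t_C$, $t_3$ and $t_4$, in this order. Add $u_1\to t_1$ for all $u\in J_1$ and $t\notin J_1$.
3. In $G_2$, for each $t$, draw $t_2\to t_4\to t_1\to t_3$. Add $u_2\to t_2$ for all $u\in J_2$ and $t\notin J_2$. For each node $t_C$, add $u_1\to t_C$ for all $u\in C\setminus\{t\}$.

Both graphs are acyclic. They have *no common edge*, meaning that no two nodes are adjacent in both.

**Lemma 3.** *Some distribution whose variables are not mutually independent is Markov to $(G_1,G_2)$ if and only if $M$ is entropic.*

*Proof.* ($\Leftarrow$) Take the solution from Lemma 2 and set every node created for $t$ equal to $Q_t$. In each DAG the parentless nodes are independent and every other node is a function of its parents. Hence the distribution is Markov to both DAGs. For some $t$, the variable $t_1=t_2$ is non-constant.

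($\Rightarrow$) Let $P$ be Markov to both DAGs. We extract a solution from $P$.

Fix $t$ and put $\mathrm I_{ij}=\mathrm I(t_i;t_j)$. By $G_1$, the sequence $t_1,t_2,t_3,t_4$ is a Markov chain. By data processing, $\mathrm I_{14}$ is the least of the six informations, and $\mathrm I_{13},\mathrm I_{24}\le\mathrm I_{23}$. By $G_2$, the sequence $t_2,t_4,t_1,t_3$ is a Markov chain, so $\mathrm I_{12},\mathrm I_{23},\mathrm I_{34}\le\mathrm I_{14}$. All six informations are therefore equal.

For $i<j<l$ we have $t_i\perp t_l\mid t_j$, and
$$\mathrm I(t_i;t_j\mid t_l)=\mathrm I_{ij}-\mathrm I_{il}=0,\qquad \mathrm I(t_j;t_l\mid t_i)=\mathrm I_{jl}-\mathrm I_{il}=0.$$
So any two of $t_1,\dots,t_4$ are independent given any third.

Let $Q_t$ be the conditional law of $t_1$ given $(t_2,t_3)$, regarded as a random variable. It is a function of $t_2$ and a function of $t_3$, and $t_1\perp t_2\mid Q_t$. Each of $t_1$, $t_4$ and $t_C$ makes $t_2$ and $t_3$ conditionally independent. By (F3), $Q_t$ is a function of every node created for $t$. In particular all $\mathrm I_{ij}$ equal $\mathrm H(Q_t)$.

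The $Q_t$ with $t\in J_1$ are functions of distinct parentless nodes of $G_1$, so they are independent. The same holds for $J_2$ and $G_2$.

Write $U_i=\{u_i:u\in U\}$ for $U\subseteq T$. Summing out the other nodes in the factorisation for $G_2$ gives
$$P(T_1\mid T_2)=\prod_{u\in T}P(u_1\mid u_2)=\prod_{u\in T}P(u_1\mid Q_u).\tag{1}$$
Let $t\in C\in\mathcal C$ and $U=C\setminus\{t\}$. By $G_2$ we have $t_C\perp t_1\mid U_1$, so $Q_t$ is a function of $U_1$ by (F3). By (1) we have $U_1\perp t_2\mid Q_U$. A second use of (F3) shows that $Q_t$ is a function of $Q_U$. Hence $(Q_t)$ is a solution.

Suppose that $M$ is not entropic. Then every $Q_t$ is constant and every $\mathrm I_{ij}$ is zero. In the factorisation for $G_1$ we may replace $P(t_2\mid t_1)$ by $P(t_2)$. So the paths from $t_2$ to $t_4$, for $t\in T$, and the set $T_1$ are mutually independent.

It follows that each $t_2$ and each $t_C$ is independent of its set of parents in $G_2$. The same is true of $t_1,t_3,t_4$, because $\mathrm I_{ij}=0$. By the factorisation for $G_2$, all nodes are mutually independent. ∎

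**Undecidability for two DAGs.**

**Theorem 1.** *No algorithm decides whether a given pair of DAGs is Markov equivalent to some LMG, even when the DAGs have no common edge. The same holds if the LMG is required to be a MAG, an RCG, a UG, a BG, a DAG, or the graph without edges.*

*Proof.* The pair from Algorithm 1 is adapted to the partition into single nodes. By Lemmas 1 and 3, each of these questions has a positive answer exactly when $M$ is not entropic. ∎

Zero probabilities cannot be avoided with pairs of this kind.

**Proposition 1.** *Two DAGs with no common edge are positively Markov equivalent to the graph without edges.*

*Proof.* Let $P$ be positive and Markov to $G_1$ and $G_2$. We prove mutual independence by induction on the number of nodes and arrows of $G_1$. Let $v$ have no children in $G_2$.

Suppose $v$ has children in $G_1$, and let $c$ be the last of them in a topological order. By $G_2$, the nodes $v$ and $c$ are independent given all others. In the factorisation for $G_1$, only $P(c\mid\mathrm{pa}(c))$ involves both. This factor is therefore $fg$, where $f$ does not involve $v$ and $g$ does not involve $c$. It equals $f/\sum_c f$, so the arrow $v\to c$ can be deleted.

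Otherwise $v$ has no children in either graph, and its two parent sets are disjoint. By the intersection property, $v$ is independent of the rest and can be deleted. ∎

## 4 Representational Markov equivalence for positive distributions

### 4.1 Groups and flat labellings

**The word problem for finite groups.** Consider a group with generators $g_1,\dots,g_n$ and relators $\rho_1,\dots,\rho_m$. We say that $g_1$ *survives* if some homomorphism to a finite group maps it to a non-identity element. This property is undecidable (Slobodskoi, 1981; see Kühne and Yashfe, 2022, Theorem 2.10). By adding generators, we may assume that $m\ge1$ and that each relator has between one and three letters.

Finitely generated matrix groups are residually finite (Mal'cev, 1940). Hence $g_1$ survives whenever it has a non-identity image in a group of real matrices.

**An auxiliary graph.** We encode the presentation by a bounded-degree version of the usual presentation complex. Its *vertices* are not themselves nodes of the graphical models.

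Start with the $n\times m$ grid, with vertices $(i,j)$. Along each row $i$ attach a cylinder with vertices $(i,j,s)$, $s\in\mathbb Z_6$, where $(i,j,0)=(i,j)$. The vertex $(i,j,s)$ is joined to $(i,j,s\pm1)$ and, where these exist, to $(i,j\pm1,s)$. Thus a hexagon is attached at each grid vertex.

For each $j$, let $v_1,\dots,v_\ell,v_1$ be the following closed walk. It starts at $(1,j)$. For each successive letter $g_i^{\pm1}$ of $\rho_j$, it moves along column $j$ to $(i,j)$ and goes round the hexagon there, in the direction given by the sign. It then returns along the column. Its length $\ell$ is even.

Attach to this walk a *disc*. The disc consists of two new cycles $u_1,\dots,u_\ell$ and $w_1,\dots,w_\ell$, with further edges $u_sw_s$ and $w_sw_{\ell+1-s}$, and it is attached by the edges $v_su_s$. Repeated edges are identified. Call the resulting graph $\Gamma_0$.

Finally, obtain $\Gamma$ by replacing each vertex of $\Gamma_0$ with two non-adjacent *twins*, and each edge with the four edges between the corresponding twins. Write $v^*$ for the twin of $v$, and fix a copy of $\Gamma_0$ inside $\Gamma$.

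The graph $\Gamma$ is connected and bipartite, and all degrees are at least four. The degrees are bounded by an absolute constant, since each walk consists of at most four column segments and three hexagons, and different walks are disjoint. We write the hexagon at $p=(1,1)$ as the union of two paths $\langle p,s_1,s_2,y\rangle$ and $\langle p,r_1,r_2,y\rangle$.

**Flat labellings.** A *labelling* assigns a group element $\gamma_{uv}$ to each oriented edge, with $\gamma_{vu}=\gamma_{uv}^{-1}$. It is *flat* if the product round every 4-cycle is the identity.

**Lemma 4.** *For any group $\Phi$, the following are equivalent:*

*(a) some homomorphism from the presented group to $\Phi$ maps $g_1$ to a non-identity element;*

*(b) some flat labelling of $\Gamma$ in $\Phi$ has different products along $\langle p,s_1,s_2,y\rangle$ and $\langle p,r_1,r_2,y\rangle$.*

*Proof.* Assume (b) and restrict the labelling to $\Gamma_0$. Replacing $\gamma_{uv}$ by $\mu_u\gamma_{uv}\mu_v^{-1}$ only conjugates the products along closed walks. By flatness, we can use this to make all grid labels trivial.

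The squares of cylinder $i$ then show that all its hexagons have the same product, say $\varphi(g_i)$. The squares in and along disc $j$ show that the product along its walk is trivial. This product is $\varphi(\rho_j)$, so $\varphi$ defines a homomorphism, and $\varphi(g_1)\ne1$.

Conversely, let $\varphi$ be as in (a). Label each edge from $(i,j,5)$ to $(i,j,0)$ by $\varphi(g_i)$. Label all other grid and cylinder edges, and all edges inside discs, by the identity. Label the edge from $u_s$ to $v_s$ by the product along the walk from $v_1$ to $v_s$.

A 4-cycle that avoids the discs is a square of the grid or of a cylinder, and has trivial product. So does a 4-cycle inside a disc. A disc vertex has at most one neighbour outside its disc, so every remaining 4-cycle has the form
$$v_s,u_s,u_{s+1},v_{s+1},\qquad\text{or}\qquad v_s,u_s,u_{s+1},u_{s+2}\ \text{ with }v_{s+2}=v_s,$$
with indices modulo $\ell$. These have trivial product by the choice of labels and because $\varphi(\rho_j)=1$.

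Lift the labelling to $\Gamma$. A 4-cycle of $\Gamma$ projects to a 4-cycle or to a walk that retraces itself, so the lift is flat. The hexagon at $p$ has product $\varphi(g_1)\neq1$. ∎

### 4.2 Generating a list of graphs from a presentation

By a *tripath* we mean a path with three vertices.

**Algorithm 2.** *(Generating one UG, one BG and several DAGs from $\Gamma$)*

1. For each vertex $v$ of $\Gamma$ create two nodes $v',v''$, and write $v$ also for the variable $(v',v'')$. Let $O$ consist of these nodes and one further node $b$.
2. Create nodes $a_1,a_2,h$, and nodes $x^1,x^2,c_x^1,c_x^2$ for each $x\in O$. The blocks are the triples $\{x,x^1,x^2\}$ and one *central block* consisting of $a_1,a_2,h$ and all the $c_x^j$.
3. Generate the UG that is complete on each block and whose other edges are $hx$, $c_x^1x^1$ and $c_x^2x^2$, for $x\in O$.
4. Generate the BG whose only missing edges are the $c_x^jx^j$.
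5. Divide the tripaths of $\Gamma$ greedily into classes, so that distinct tripaths in a class are at distance at least three. For each class, generate a DAG stating that the variables along each of its tripaths form a Markov chain and that these chains are mutually independent.
6. Using (F1), generate one DAG for each of the ten statements
$$a_1\perp s_2\mid p,\qquad a_1\perp y\mid s_2,\qquad a_1\perp b\mid y,\qquad a_1\perp b,\tag{2}$$
$$a_2\perp p\mid a_1,\qquad a_2\perp r_2\mid p,\qquad a_2\perp y\mid r_2,\qquad a_2\perp b\mid y,\tag{3}$$
$$h\perp b\mid a_2,\qquad h\perp O\setminus\{b\}\mid b.\tag{4}$$

A DAG for step 5 is obtained as follows. Orient each tripath of the class, draw $v'\to v''$ at each of its vertices, and draw all four arrows from each vertex to the next. Then append the remaining nodes one at a time, each with all earlier nodes as parents.

The missing edges in step 4 form a matching. That BG therefore states exactly that $c_x^j\perp x^j$ for all $x$ and $j$.

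**Lemma 5.** *The generated list is adapted to the blocks, and its length is bounded by an absolute constant.*

*Proof.* If a distribution splits, it is Markov to the UG and satisfies $c_x^j\perp x^j$. The central block and the individual nodes of $O$ are then mutually independent, which gives the statements of steps 5 and 6.

Two nodes in different blocks that are adjacent in the UG are non-adjacent in the BG or in one of the DAGs for (4). Finally, $\Gamma$ has bounded degree, so step 5 uses a bounded number of classes. ∎

### 4.3 Distributions when the generator does not survive

**Lemma 6.** *If $g_1$ does not survive, every positive distribution that is Markov to the list splits.*

*Proof.* Let $P$ be such a distribution. For a variable $v$, let $\mathcal H_v\subseteq L^2(P)$ be the space of real functions of $v$ with mean zero. Let $T_{uv}:\mathcal H_v\to\mathcal H_u$ be conditional expectation given $u$. Then

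- $T_{vu}$ is the adjoint of $T_{uv}$;
- $T_{uv}=0$ if and only if $u\perp v$;
- $u\perp z\mid v$ implies $T_{uz}=T_{uv}T_{vz}$.

For a walk in $\Gamma$, write $[v_0v_1\cdots v_\ell]=T_{v_0v_1}\cdots T_{v_{\ell-1}v_\ell}$. By step 5, $[uvz]=T_{uz}$ whenever $u\ne z$. So a vertex lying between two distinct vertices of a walk may be replaced by any other common neighbour of them. We call this a *flip*.

Let $D_v$ be the positive semidefinite square root of $T_{vv^*}T_{v^*v}$, and let $\mathcal H_v^\lambda$ be its $\lambda$-eigenspace. For distinct neighbours $u,z$ of $v$, one flip gives
$$[vuv]\,[vzv]=[v\,u\,v^*z\,v]=D_v^2.\tag{5}$$
The positive semidefinite operators $[vuv]$ therefore commute, and can be diagonalised together with $D_v$. There are at least three of them. If three non-negative numbers have all pairwise products equal to $\lambda^2>0$, each equals $\lambda$. Hence
$$[vuv]=\lambda\,\mathrm{id}\ \text{ on }\mathcal H_v^\lambda,\qquad\lambda>0.\tag{6}$$

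For an edge $uv$, two flips give $[u\,v\,u^*v]=[u\,v^*u^*v]=[u\,v^*u\,v]$. With (5) this yields
$$T_{uv}D_v^2=[uvu]\,[u\,v\,u^*v]=[uvu]\,[u\,v^*u\,v]=D_u^2T_{uv}.$$
So $T_{uv}$ maps $\mathcal H_v^\lambda$ into $\mathcal H_u^\lambda$. For $\lambda>0$, equation (6) shows that $\lambda^{-1/2}T_{uv}$ is an isometry between these spaces, with inverse $\lambda^{-1/2}T_{vu}$.

In orthonormal bases these isometries form a labelling of $\Gamma$ by orthogonal matrices, and the flip rule says that it is flat. By Lemma 4 and Mal'cev's theorem, $[ps_1s_2y]$ and $[pr_1r_2y]$ agree on $\mathcal H_y^\lambda$ for every $\lambda>0$.

Both operators vanish on $\mathcal H_y^0$. Indeed, for any tripath $\langle u,v,y\rangle$,
$$T_{yu}T_{uy}=[y\,v\,u\,v^*y]=[y\,v\,y\,v^*y]=D_y^2,$$
so $T_{uy}$ vanishes there. Thus $[ps_1s_2y]=[pr_1r_2y]$. By (2) and (3),
$$T_{a_2b}=T_{a_2a_1}T_{a_1p}[pr_1r_2y]T_{yb}=T_{a_2a_1}T_{a_1p}[ps_1s_2y]T_{yb}=T_{a_2a_1}T_{a_1b}=0.$$
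Now (4) gives $h\perp b$, and then $h\perp x$ for every $x\in O$. The BG gives $c_x^j\perp x^j$.

The cliques of the UG are the blocks and the pairs $\{h,x\}$ and $\{c_x^j,x^j\}$. Hence the product of the block marginals of $P$ has the same clique marginals as $P$. Both distributions are positive and Markov to the UG, so they are equal by (F2). ∎

### 4.4 Distributions when the generator survives

We first satisfy the DAGs, and then extend the distribution so that it also satisfies the UG and the BG.

**Satisfying the DAGs.** If two variables have uniform marginals, their density with respect to the uniform law is $1+\kappa$, where $\kappa$ averages to zero in each argument. We call $\kappa$ their *kernel*. In a Markov chain $u,v,z$ with uniform marginals, the kernel of $(u,z)$ is the average over $v$ of the product of the other two kernels. On a set of size $q$, put $\delta(i,j)=q\mathbf 1\{i=j\}-1$. This kernel acts as the identity on functions with mean zero.

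**Lemma 7.** *If $g_1$ survives, there is a positive distribution $P^\circ$ on $O\cup\{a_1,a_2,h\}$ that satisfies the statements of steps 5 and 6. All its nodes are uniform on one set of size $q\geq 3$, and for each $x\in O$ the pair $(h,x)$ has kernel $\theta_x\delta$, with $\theta_x\in(0,1)$ rational.*

*Proof.* We use the following extension principle. Suppose laws on sets of variables $S_1,\dots,S_k$ agree on intersections and tend to uniform laws as $\varepsilon\to0$. Then, for small $\varepsilon$, they are marginals of a positive joint law, which also tends to the uniform law.

To see this, let $S$ be a subset of some $S_i$, let $f^A$ denote the marginal density on $A\subseteq S$ with respect to the uniform law, and put
$$f_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f^A.$$
This does not depend on $i$. For $S\neq\varnothing$ it averages to zero in each variable of $S$ and tends to zero. The sum of all the $f_S$, each taken once, is the required density.

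Take a flat labelling as in Lemma 4(b), in a finite group $\Phi$. Enlarging $\Phi$ if necessary, assume that its order $q$ is at least three. Let $\alpha\neq\beta$ be the products along $\langle p,s_1,s_2,y\rangle$ and $\langle p,r_1,r_2,y\rangle$. Choose a function $g$ on $\Phi$ with mean zero such that $g(\alpha^{-1})=0$ and $g(\beta^{-1})=1$.

Let every node be uniform on $\Phi$, and every vertex variable uniform on $\Phi^2$. For a small rational $\varepsilon>0$, prescribe the following laws of pairs.

- For an edge $uv$ of $\Gamma$, let $(u',u'')=(\gamma_{uv}v',v'')$ with probability $\varepsilon$, and otherwise draw $u$ and $v$ independently.
- The pair $(a_1,p)$ has kernel $\varepsilon\,\delta(p',1)\,\delta(a_1,p'')$.
- The pair $(a_2,a_1)$ has kernel $\varepsilon\delta$.
- For each vertex $v$, the pair $(v,b)$ has kernel $\varepsilon\delta(v',b)+\varepsilon\delta(v'',b)$. For $v=y$, add the term $\varepsilon g(y')\delta(y'',b)$.

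Give each tripath the Markov chain law determined by its edges. By flatness, the resulting law of its endpoints does not depend on its middle vertex. Give each class of step 5 the product of the laws of its tripaths.

Next take the seven conditional statements of (2) and (3) in the order written. For each statement $u\perp z\mid v$, the laws of $(u,v)$ and $(v,z)$ are already defined and that of $(u,z)$ is not. Give the triple the corresponding Markov chain law.

All these laws agree on intersections. No pair has received two different laws, and distinct triples share at most two variables. Moreover, two vertices occurring in a class lie on the same tripath of that class exactly when their distance is at most two. So the intersection of two classes breaks into the same independent pieces in both.

The pair $(a_1,y)$ has kernel $\varepsilon^4\delta(\alpha y',1)\delta(a_1,y'')$. When this is multiplied by the kernel of $(y,b)$ and averaged over $y$, only the term containing $g$ contributes. The same computation applies to $a_2$ along the other path. The kernels of $(a_1,b)$ and $(a_2,b)$ are therefore
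$$\varepsilon^5g(\alpha^{-1})\,\delta=0\qquad\text{and}\qquad\varepsilon^6g(\beta^{-1})\,\delta=\varepsilon^6\delta.$$
The extension principle gives a law on $O\cup\{a_1,a_2\}$ satisfying step 5, (2) and (3).

Apply the principle again, to this law and two others. One is the Markov chain $h,a_2,b$ in which $(h,a_2)$ has kernel $\varepsilon\delta$. The other is the law on $O\cup\{h\}$ in which $h$ depends on $O$ only through $b$, with kernel $\varepsilon^7\delta$. The three laws agree on intersections, and their extension satisfies (4). It has $\theta_b=\varepsilon^7$, and $\theta_x=\varepsilon^8$ for all other $x\in O$. ∎

**Amplifying a weak dependence.** The *prism* is the UG with triangles $\{h,c^1,c^2\}$ and $\{x,x^1,x^2\}$ and further edges $hx$, $c^1x^1$, $c^2x^2$. Consider a positive distribution that is Markov to it and satisfies $c^1\perp x^1$ and $c^2\perp x^2$. If also $h\perp x$, the two triangles are independent by (F2). The next lemma shows that an arbitrarily weak dependence between $h$ and $x$ allows the first triangle almost to determine $x$.

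**Lemma 8.** *Let $h,x$ be uniform on $\{1,\dots,q\}$ with kernel $\theta\delta$, where $\theta\in(0,1)$ is rational, and let $\zeta>0$. Their law extends to a positive distribution $P$ that is Markov to the prism and satisfies $c^1\perp x^1$ and $c^2\perp x^2$, and for which some function $z$ of $(h,c^1,c^2)$ has $P(z\ne x)<\zeta$.*

*Proof.* We first construct a distribution with all these properties except the Markov property.

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, let $\bar e$ be their average, and put
$$\tau(j)=\frac{e_j-(1-\theta)\bar e}{\theta}.$$
Then $\mathrm E\{\tau(h)\mid x=k\}=e_k$. Choose an integer $d$ such that the lattice $\Lambda=d^{-1}\mathbb Z^q$ contains every $\tau(j)$.

Since $\theta$ is rational, there is an $L$ such that, for each $k$, the conditional law of $h$ given $x=k$ is the empirical law of a list $h^k_1,\dots,h^k_L$. The partial sums
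$$\sigma^k_i=\sum_{l\le i}\{e_k-\tau(h_l^k)\}$$
lie in $\Lambda$ and satisfy $\sigma_0^k=\sigma_L^k=0$.

Given $x=k$, draw $i$ uniformly from $\{1,\dots,L\}$ and, independently, $U$ uniformly from $\Lambda\cap[0,N]^q$. Set
$$h=h_i^k,\qquad c^1=U+\sigma^k_{i-1},\qquad c^2=U+\sigma^k_i.\tag{7}$$
The vector $Y=\tau(h)+c^2-c^1$ then equals $e_x$. Because $\sigma_0^k=\sigma_L^k$, the variables $c^1$ and $c^2$ have the same conditional law $\nu_k$ given $x=k$.

As $N\to\infty$, the total variation distance between $\nu_k$ and the law of $U$ tends to zero. Define $\eta\ge0$ by requiring that $\nu=(1-\eta)\max_k\nu_k$ have total mass one. Then $\eta\to0$.

Define a law $R_1$ as follows. Take $x$ uniform and $x^1=x^2=x$. Given $x=k$, use (7) with probability $1-\eta$. Otherwise draw $h$ from its prescribed conditional law, and draw $c^1=c^2$ from the law proportional to $\nu-(1-\eta)\nu_k$. Under $R_1$, the pair $(h,x)$ has the prescribed law, and each $c^j$ has law $\nu$ and is independent of $x^j$.

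Take the support of $\nu$ as the state space of $c^j$. Let $R_2$ make $(h,x),c^1,c^2,x^1,x^2$ mutually independent with the same laws as under $R_1$, and put $R=(1-\xi)R_1+\xi R_2$ for a small $\xi>0$. Then $R$ is positive, and it agrees with $R_1$ on $(h,x)$ and on each $(c^j,x^j)$.

By (F2), there is a positive $P$ that is Markov to the prism and has the clique marginals of $R$. It remains to show that $P(Y=e_x)$ is close to one. Consider
$$F=\langle\tau(h),e_x\rangle+\langle c^2,e_{x^2}\rangle-\langle c^1,e_{x^1}\rangle.$$
This is a sum of functions on cliques, so $\mathrm E_PF=\mathrm E_RF$. Consider also the events
$$A=\{Y\in\{e_1,\dots,e_q\}\},\qquad B=\{c^1=c^2\},\qquad C=\{x=x^1=x^2\}.$$
The events $A$ and $B$ are determined by the first triangle, and $C$ by the second. Under both $P$ and $R$, therefore, $A$ fails with probability at most $\eta+\xi$, while $A\cup B$ and $C$ each fail with probability at most $\xi$.

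On $A\cap C$ we have $F=\mathbf 1\{Y=e_x\}$. On $B\cap C$ we have $|F|\le\theta^{-1}$. Under both laws,
$$\mathrm E\,\bigl|F-\mathbf 1\{Y=e_x\}\bigr|\le(\eta+\xi)(1+\theta^{-1})+2\xi(1+\max|F|)=:\omega.$$
It follows that
$$P(Y=e_x)\ge R(Y=e_x)-2\omega\ge1-\eta-\xi-2\omega.$$
Choose first $N$ large and then $\xi$ small, so that this exceeds $1-\zeta$. Let $z$ be the index of the first largest coordinate of $Y$. ∎

**Satisfying all the graphs.** We attach one prism to each $x\in O$ and correct exactly for the remaining noise.

**Lemma 9.** *If $g_1$ survives, some positive distribution is Markov to the list and does not split.*

*Proof.* Take $P^\circ$ from Lemma 7. For each $x\in O$, apply Lemma 8 to its marginal on $(h,x)$. This gives a distribution $P_x$ and a function $z_x$ of $(h,c_x^1,c_x^2)$. For each value of $h$, define the stochastic matrix
$$M_{x,h}(l,k)=P_x(x=k\mid h,\ z_x=l).$$
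The law of $(h,x)$ is fixed and positive. So, as $\zeta\to0$, these matrices are eventually well defined and tend to the identity. For small $\zeta$ we can put
$$\pi(a_1,a_2,h,z)=\sum_{o}P^\circ(a_1,a_2,h,o)\prod_{x\in O}M_{x,h}^{-1}(o_x,z_x),$$
where $o$ and $z$ range over $\{1,\dots,q\}^O$.

As $\zeta\to0$ this tends to $P^\circ$, so it is positive for small $\zeta$. The inverse matrices have row sums one. Hence $\pi$ has total mass one, and its marginal on $(h,z_x)$ is that of $P_x$.

Draw $(a_1,a_2,h,z)$ from $\pi$. Then, independently for each $x$, draw the other five variables of its prism from $P_x(\,\cdot\mid h,z_x)$. Since $z$ is a function of the central block, the resulting law on the nodes is
$$P=\pi(a_1,a_2,h,z)\prod_{x\in O}\frac{P_x(h,c_x^1,c_x^2,x,x^1,x^2)}{P_x(h,z_x)}.$$

This law is positive and factorises over the cliques of the UG. Its marginal on each prism is $P_x$, so it is Markov to the BG. By the definition of $\pi$, its marginal on $O\cup\{a_1,a_2,h\}$ is $P^\circ$, so it is Markov to all the DAGs. It does not split, because $h$ and $b$ are dependent. ∎

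### 4.5 Undecidability and its consequences

**Theorem 2.** *There is a constant $k$ such that no algorithm decides whether a given list of one UG, one BG and $k$ DAGs is positively Markov equivalent to some LMG. The same holds if the LMG is required to be a MAG, an RCG, a UG, a BG, a DAG, or a given disjoint union of complete graphs.*

*Proof.* Apply Algorithm 2, repeating a DAG if necessary so that the number of DAGs is constant. By Lemmas 6 and 9, every positive distribution that is Markov to the list splits if and only if $g_1$ does not survive. By Lemmas 1 and 5, each of the questions has a positive answer exactly in that case. ∎

**Corollary 1.** *Internal and external Markov equivalence are undecidable for pairs of DAGs. Their positive versions are undecidable for lists of one UG, one BG and $k$ DAGs.*

*Proof.* Compare the generated list with $K$, or with a list of copies of $K$ of the appropriate types. ∎

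**Corollary 2.** *For positive distributions, it is undecidable whether a finite list of DAGs, or a finite set of conditional independence statements, defines the model of a single LMG.*

*Proof.* Replace each graph in Theorem 2 by its separation statements, and apply (F1). ∎

**Corollary 3.** *For the lists of Theorem 1 that are not equivalent to $K$, the number of levels needed in a distribution witnessing this is not bounded by any computable function of the number of nodes. The same holds for Theorem 2 and positive distributions.*

*Proof.* For fixed numbers of levels, the existence of a witness is a first-order statement about real numbers, and so is decidable. A computable bound would therefore decide equivalence. ∎

## 5 Summary

**Summary of representational Markov equivalence for several graphs.** The table gives the status of deciding whether a list of the type on the left defines the model of a single graph. The entries are the same for each of the target classes LMG, MAG, RCG, UG, BG and DAG.

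| Given list | All distributions | Positive distributions |
|---|---|---|
| Two DAGs with no common edge | Undecidable (Theorem 1) | Always equivalent (Proposition 1) |
| Two arbitrary DAGs | Undecidable | Not settled here |
| One UG, one BG and $k$ DAGs | Undecidable | Undecidable (Theorem 2) |
| Any number of DAGs | Undecidable | Undecidable (Corollary 2) |

The unattributed entries in the middle column follow from Theorem 1 by adding complete graphs to the list.

**Scope of the results.** The results require the numbers of levels to be unrestricted. With fixed state spaces, or with scalar Gaussian variables, the questions are decidable by real quantifier elimination. We have not tried to minimise $k$, and the shortest lists for which the positive problem is undecidable remain to be determined.
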